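# The Price of an Unknown Item Distribution in Poisson Degree-heterogeneous Latent Class Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for clustering $N$ subjects from $J\gg N$ discrete items pay a factor $\sqrt{J/N}$ in signal strength, because the item parameters are unknown. We ask how much is lost by not knowing the *distribution* of these parameters. We study the Poisson degree-heterogeneous latent class model with a fixed number $K$ of balanced classes, degrees of constant order, and $N\le J\le N^{O(1)}$. Items are i.i.d., with rates that have equal means across classes and are at most $N^{a-1}$, where $0<a<1$. As a benchmark, we identify the optimal error exponent $\Gamma$ under a known item distribution. Exact clustering then needs $\Gamma$ of order $\log N$. Under an unknown item distribution, we prove that the value of $\Gamma$ needed in the worst case is, up to logarithmic factors,
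$$
\max\Big\{1,\ \Big(\frac{J\wedge N^{a(K-1)/2}}{N}\Big)^{1/2},\ \Big(\frac{J\wedge N^{a(K-2)/2}}{N}\Big)^{3/4}\Big\}.
$$
If $a(K-1)<2$, and hence whenever $K\le3$, not even a constant factor is lost. From four classes on, the loss can be polynomial. The lower bounds hold for all estimators. The matching estimator takes exponential time.

## 1 Introduction

Latent class analysis is often applied to sparse count matrices with many more columns than rows. In single-cell sequencing, for example, the rows are cells, the columns are genes, and cells of one type differ in sequencing depth. Lyu, Chen and Gu (2024) introduced the Degree-heterogeneous Latent Class Model (DhLCM) for such data. Let $\Delta$ be the smallest Euclidean distance between the parameter vectors of two classes, and let $\theta_{\max}$ be the largest parameter. Under regularity conditions, their spectral algorithm recovers every label once $\Delta^2/\theta_{\max}$ exceeds $\sqrt{J/N}$ by logarithmic factors.

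That paper also uses a random item model. It draws the item parameters from a scaled Beta law to justify its regularity conditions, and from Beta and Gamma laws in its simulations. Its algorithm does not use this law. A method that knew the law could do much better, and on some laws would pay nothing for the dimension. Since $J\gg N$ items are available, one may hope to learn the law from the data and obtain the same improvement. This raises two questions. What is the best performance when the item distribution is known? How closely can it be approached when the distribution is unknown?

We answer both for the Poisson DhLCM, under the assumptions listed in the abstract. The first answer is an explicit exponent $\Gamma$ (Theorem 1). The second is our main contribution, and it depends on the number of classes. With at most three classes, one estimator attains the exponent $\Gamma$ for every admissible item distribution. With four or more classes, and rates that are not too small, there are distributions with polynomially large $\Gamma$ on which any given estimator does no better than guessing between two of the classes. Theorems 2 and 3 determine the largest such $\Gamma$ up to logarithmic factors.

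The cause is that classes which are easy to find supply side information about the items. The counts of an item in those classes act as its address. A method that knows the item distribution can look up what the address implies about two similar classes. Any other method must learn that table, whose size grows with $K$. The table can be hard to learn in two different ways, which produce the powers $1/2$ and $3/4$. Our upper bound shows that nothing is harder, up to logarithmic factors.

**Organization.** Section 2 sets up the model. Section 3 gives the benchmark. Section 4 contains the lower bound, the matching estimator, two explicit worst-case thresholds, and comparisons with earlier work. Section 5 lists limitations. All proofs are in the Supplementary Material.

## 2 Degree-heterogeneous Latent Class Model with Random Items

We begin with notation. Write $[m]=\{1,\dots,m\}$ and $L=\lceil\log N\rceil$, and let $[x]_B$ be the projection of $x$ onto $[-B,B]$. Limits are taken as $N\to\infty$, and "whp" means with probability tending to one. For finite measures, identified with their densities, put
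$$
H^2(\mu,\nu)=\int(\sqrt\mu-\sqrt\nu)^2,\qquad D_t(\mu,\nu)=\int\big(t\mu+(1-t)\nu-\mu^t\nu^{1-t}\big),\quad 0<t<1.
$$

Subject $i\in[N]$ has a label $s_i\in[K]$ and a degree $\omega_i>0$. The rows $\theta_j=(\theta_{j,1},\dots,\theta_{j,K})$ of the item matrix $\Theta$ are drawn independently from a distribution $G$, which may depend on $N$. Given $\Theta$, we observe independent counts
$$
R_{i,j}\sim\mathrm{Poisson}(\omega_i\theta_{j,s_i}),\qquad i\in[N],\ j\in[J].
$$
Let $\mathcal C_k=\{i:s_i=k\}$. The *depth* of class $k$ is $W_k=\sum_{i\in\mathcal C_k}\omega_i$, and $W=(W_1,\dots,W_K)$. The loss $h(\hat s,s)$ is the fraction of wrong labels, minimized over permutations of $[K]$. Exact clustering means $h(\hat s,s)=0$.

## 3 Clustering with a Known Item Distribution

### 3.1 Technical Assumptions and Key Quantities

Throughout, $K\ge2$, $a\in(0,1)$, $A\ge1$ and $\beta,c_0,C_0>0$ are constants, which estimators may use.

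**Assumption 1 (Class sizes).** $|\mathcal C_k|\ge\beta N$ for every $k$.

**Assumption 2 (Degrees).** $c_0\le\omega_i\le C_0$ for every $i$.

**Assumption 3 (Items).** $N\le J\le N^A$, the distribution $G$ is supported on $[0,\rho]^K$ with $\rho=N^{a-1}$, and $\bar d:=J\int\theta_k\,dG$ does not depend on $k$.

Equality of the means fixes the scale that could otherwise be moved between the degrees of a class and its column of $\Theta$. We assume nothing about the rank, condition number or incoherence of $\Theta$.

For $w\in\mathbb R_+^K$ and $x\in\mathbb N^K$, let $P_{w,\theta}(x)=\prod_m\mathrm{Poi}(x_m;w_m\theta_m)$. This is the law of the class totals of one item in a labelled sample of depth $w$. Define the *profiles* and their information by
$$
\mu_k^w(x)=J\int\theta_kP_{w,\theta}(x)\,dG(\theta),\qquad \Gamma(G,w)=\min_{k\ne l}\ \sup_{0<t<1}D_t(\mu_k^w,\mu_l^w).
$$
Thus $\mu_k^w(x)$ is the expected count that a new class-$k$ subject of unit degree places on items with totals $x$. It is the numerator in the empirical Bayes formula of Robbins (1956). By Poisson thinning and Lemma S.1(a), $\Gamma(G,w)$ is nondecreasing in each $w_k$.

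### 3.2 The Benchmark

**Theorem 1.** *Let Assumptions 2–3 hold and fix $\epsilon\in(0,1)$.*

*(a) Suppose that Assumption 1 holds and $\Gamma_-:=\Gamma(G,(1-\epsilon)W)\to\infty$. An estimator that knows $G$, but not the degrees, satisfies whp*
$$
h(\hat s,s)\le\frac1N\sum_{i=1}^N\exp\{-(1-\epsilon)\omega_i\Gamma_-\}.\tag{1}
$$

*(b) Suppose that the labels are i.i.d. with fixed positive probabilities $\pi_k$, and put $w_k=\pi_k\sum_i\omega_i$. Let $\gamma\to\infty$ satisfy $\gamma\ge\Gamma(G,(1+\epsilon)w)$ and $m_N:=\sum_i\exp\{-(1+\epsilon)\omega_i\gamma\}\ge1$. Every estimator, even one that knows $G$, $\pi$ and the degrees, satisfies $Nh(\hat s,s)\ge m_N$ whp.*

With unit degrees, exact clustering therefore has its threshold at $\Gamma=\log N$, up to the stated slack.

**Remark 1.** The benchmark can be free of the dimension. Take $K=2$ and $0<\tau\le1$, and let $N\theta_j$ equal $(1+\tau,1-\tau)$ or $(2-\tau,2+\tau)$ with equal probabilities. Inequality (S.2) below, with $f(x)=x_1/w_1+x_2/w_2$, gives $\Gamma(G,w)\gtrsim J\tau^2/N\asymp\Delta^2/\theta_{\max}$ when $w_1,w_2\asymp N$. So $\Delta^2/\theta_{\max}\ge C\log N$ suffices for every admissible $J$.

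## 4 Clustering with an Unknown Item Distribution

### 4.1 Lower Bound

Define
$$
J_1=J\wedge N^{a(K-1)/2},\qquad J_2=J\wedge N^{a(K-2)/2},\qquad \Psi=\max\Big\{1,\Big(\frac{J_1}N\Big)^{1/2},\Big(\frac{J_2}N\Big)^{3/4}\Big\}.
$$

**Theorem 2.** *Let $N\le J\le N^A$, let all degrees be one, and let the labels be i.i.d. uniform. There is a constant $C$ such that, if $\Psi\ge L^C$, some finite family $\mathcal G$ of distributions satisfying Assumption 3 has both of the following properties.*

*(a) For large $N$, $\Gamma(G,w)\ge\Psi/L^C$ whenever $G\in\mathcal G$ and $\min_kw_k\ge N/(2K)$.*

*(b) For every fixed $\epsilon>0$,*
$$
\inf_{\hat s}\max_{G\in\mathcal G}\mathbb P_G\big(h(\hat s,s)\ge1/K-\epsilon\big)\to1.
$$

If $\Psi\ge L^{C+2}$, Theorem 1 gives exact clustering on every member of $\mathcal G$, provided the member is known. Without that knowledge, the worst-case error is as large as the error from merging two classes.

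The proof has two constructions. In the first, the rates of classes 1 and 2 differ slightly, and the sign of the difference is an arbitrary function of the $K-1$ remaining coordinates. In the second, the informative items are very rare in classes 1 and 2 and are hidden among more frequent uninformative items. The other $K-2$ coordinates record which items are which.

### 4.2 A Matching Algorithm

The estimator builds a large dictionary of linear classifiers and selects one using unlabelled subjects. Its constants $\eta,M,B,\lambda_\star,u_\star$ are fixed in Section S.1.

A *test* for the pair $k<l$ consists of $g^{kl}\in[-B,B]^J$ and $t^{kl}\in\mathcal T=\{\eta,2\eta,\dots,1-\eta\}$. Put $g^{lk}=-g^{kl}$ and $t^{lk}=1-t^{kl}$. For each ordered pair, let
$$
\phi_j^{kl}=1-\exp\{-(1-t^{kl})g_j^{kl}\}.
$$
A *rule* has one test for each pair. It gives subject $i$ the label $k$ if $\langle R_{i,:},g^{kl}\rangle>0$ for all $l\ne k$, and an arbitrary label if there is no such $k$.

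> **Algorithm 1 (Certified clustering).**
>
> 1. Assign the subjects independently and uniformly to blocks $\mathcal B_1,\dots,\mathcal B_M$.
> 2. For each $m=2,\dots,M$, hold out $\mathcal B_1\cup\mathcal B_m$. Among the other blocks, designate one *validation* block and two *auxiliary* blocks. The rest form the *main sample*.
>    - Build the dictionary of tests described below.
>    - For each rule from the dictionary and each validation subject $i$, compute $d_i=\sum_jR_{i,j}$ and
> $$Z_i^{kl}=\frac1{\lambda_\star}\sum_jR_{i,j}\log(1+\lambda_\star\phi_j^{kl}),\qquad E_i^k=\min_{l\ne k}\frac{Z_i^{kl}-u_\star}{d_i\vee1}.$$
>    - Let $n_1=\lceil\beta N/(4M)\rceil$. The *certificate* of a rule is the minimum over $k$ of the $n_1$-th largest $E_i^k$. Label $\mathcal B_1\cup\mathcal B_m$ by a rule with the largest certificate.
> 3. Permute the labels of each round to agree as well as possible with the first round on $\mathcal B_1$. Keep the first round's labels on $\mathcal B_1$.

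For every possible labelling of the main and auxiliary subjects, let $X_j\in\mathbb N^K$ be the class totals of item $j$ in the main sample. The dictionary for $(k,l)$ contains the following tests.

*Profile tests.* Start from a constant vector, or from
$$
g_j=\big[\log\{\tilde\mu_k(X_j)/\tilde\mu_l(X_j)\}\big]_B,\qquad(\tilde\mu_k,\tilde\mu_l)\in\mathcal N_{kl},
$$
with $0/0=1$. Then overwrite at most $2N/L$ coordinates. The constant and the new values range over the multiples of $1/J$ in $[-B,B]$, and $t$ ranges over $\mathcal T$. The set $\mathcal N_{kl}$ is the net of Lemma S.5 if $a(K-1)<2$, and is empty otherwise.

*Histogram tests.* Let $b(j)$ be the bin of Lemma S.6 that contains $X_j$. Let $Y_b$ and $Y'_b$ be the total counts of classes $k$ and $l$ on the items of bin $b$, in the first auxiliary block. Let $Y''_b$ be the combined count of these two classes in the second auxiliary block. Take $t=1/2$ and
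$$
g_j=[\alpha_1f_{b(j)}-\alpha_2]_B,\qquad f_b=\frac{Y_b-\alpha_0Y'_b}{Y''_b+L^2}.\tag{2}
$$
Here $\alpha_0,\alpha_1,\alpha_2$ range over the multiples of $J^{-2}$ in $[-N,N]$. We also include the version with $f_b=0$ outside the *low* bins, which are those with $x_k,x_l<L^3$.

### 4.3 Exact Clustering

**Theorem 3.** *Let Assumptions 1–3 hold, fix $\epsilon\in(0,1)$, and put $\Gamma_-=\Gamma(G,(1-\epsilon)W)$. Algorithm 1 uses neither $G$ nor the degrees, and satisfies the following.*

*(a) If $\Gamma_-\ge\Psi L^C$ for a sufficiently large constant $C$, then $h(\hat s,s)=0$ whp.*

*(b) If $a(K-1)<2$ and $\Gamma_-\to\infty$, then the benchmark bound (1) holds whp.*

For $J\ge N^{a(K-1)/2}$, the three theorems give the following picture.

| Regime | Can occur for | Worst-case factor lost in $\Gamma$ for exact clustering |
|---|---|---|
| $a(K-1)<2$ | all $K$; always holds if $K\le3$ | none, to first order |
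| $a(K-4)\le2<a(K-1)$ | $K\ge4$ | $N^{(a(K-1)-2)/4}$, up to logarithms |
| $a(K-4)>2$ | $K\ge7$ | $N^{3(a(K-2)-2)/8}$, up to logarithms |

In the first regime, minimizing $\Gamma$ over $G$ gives sharp constants for more familiar measures of separation. Let $\theta_{\max}$ be the largest coordinate in the support of $G$, and put
$$
\Delta^2=\min_{k\ne l}J\,\mathbb E_G(\theta_k-\theta_l)^2,\qquad I=\min_{k\ne l}J\,\mathbb E_G(\sqrt{\theta_k}-\sqrt{\theta_l})^2.
$$

**Corollary 1.** *Let all degrees be one and the labels be i.i.d. uniform. Suppose that $a(K-1)<2$ and $J\gg N\log N$. Over distributions satisfying Assumption 3, the worst-case thresholds for exact clustering are*
$$
\text{(a)}\quad\frac{\Delta^2}{\theta_{\max}}=4\sqrt{\frac{KJ\log N}{N}},\qquad\quad\text{(b)}\quad I=\Big(\frac{64}{27e^2}\Big)^{1/4}\Big(\frac{KJ}{N}\Big)^{3/4}(\log N)^{1/4}.
$$
*That is, for each fixed $\epsilon\in(0,1)$, one estimator succeeds whp whenever the left side is at least $1+\epsilon$ times the right side. For some $G$ with the left side at least $1-\epsilon$ times the right side, every estimator fails whp.*

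**Comparison to latent class and mixture models.** For Poisson data, Lyu, Chen and Gu (2024, Theorem S.2) require a bounded condition number and $\Delta^2/\theta_{\max}\gtrsim K^2\sqrt{J/N}\log^3J$. In its setting, Corollary 1(a) gives the limit to which this condition can be lowered. Part (b) shows that the square-root law fails if $\theta_{\max}$ is replaced by each item's own variance.

Lyu and Gu (2025) attain the known-$\Theta$ exponent for dense binary data under a stronger separation condition. Sharp results for isotropic Gaussian mixtures appear in Ndaoud (2022), Chen and Yang (2021) and arXiv:2612.33677. For unbalanced bipartite graphs, see Ndaoud, Sigalla and Tsybakov (2022), Braun and Tyagi (2023) and Qing (2026). Lesieur et al. (2016) study Bayes clustering under a known Gaussian prior. We know of no earlier work that determines the cost of not knowing the prior in this setting. The divergence $\sup_tD_t$ is due to Abbe and Sandon (2015), and the dependence of (1) on the degrees follows the form in Gao et al. (2018).

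**Comparison to distribution testing and empirical Bayes.** Hiding rare informative symbols among frequent uninformative ones is an idea from closeness testing (Batu et al., 2013). A power $3/4$ arises there under Hellinger separation (Diakonikolas and Kane, 2016). Our second construction and the weights in (2) borrow from that literature. Gerber, Han and Polyanskiy (2023) and Kumar, Pote and Scarlett (2025) give related worst-case rates for classification and clustering in total variation. Empirical Bayes classification with known training labels is studied by Greenshtein and Park (2009). Lemma S.5 follows the approach to mixture entropy of Ghosal and van der Vaart (2001), and the scores $Z_i^{kl}$ are confidence bounds in the style of Catoni (2012).

## 5 Discussion

Under Assumptions 1–3, we have determined up to logarithmic factors how much of the benefit of a known item distribution can be recovered from the data. Several questions remain.

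*First*, Algorithm 1 searches a dictionary of exponential size. It shows that the lower bounds are tight, and we make no claim about polynomial time. *Second*, we have not optimized the logarithmic factors in Theorems 2 and 3(a), including at the boundary $a(K-1)=2$. *Third*, Theorem 2 is a worst-case statement about irregular distributions with ill-conditioned item matrices. Smoothness assumptions on $G$ may reduce the price. *Fourth*, our proofs use the sufficiency of class totals for Poisson data. Bernoulli data, dense rates and growing $K$ are not covered.

---

# Supplementary Material

Section S.1 fixes notation, and Section S.2 states six lemmas. Sections S.3 and S.4 prove the lower and upper bounds. Section S.5 proves Corollary 1, and Section S.6 proves the lemmas.

## S.1 Additional Notations

A quantity is *negligible* if it is $O(N^{-C})$ for every $C$. Recall that $H$ is a metric, that $H^2(\mu,\nu)\le\|\mu-\nu\|_1$, and that $(\sqrt p-\sqrt q)^2$ lies between $\frac{(p-q)^2}{2(p+q)}$ and $\frac{(p-q)^2}{p+q}$. The Chernoff bound and Cauchy–Schwarz give, respectively,
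$$
\mathbb P(|\sqrt X-\sqrt\lambda|>r)\le2e^{-r^2}\quad\text{for }X\sim\mathrm{Poisson}(\lambda),\tag{S.1}
$$
$$
H^2(\mu,\nu)\ge\frac{\{\int f(\mu-\nu)\}^2}{2\int f^2(\mu+\nu)}.\tag{S.2}
$$
Coupling Poisson variables gives
$$
\|\mu_k^v-\mu_k^{v'}\|_1\le2J\rho^2\|v-v'\|_1.\tag{S.3}
$$

The constants of Algorithm 1 are chosen in the following order.

- $\eta\le\epsilon/10$, with $1/\eta$ an even integer, and $M\ge10/\epsilon$.
- $B\ge2$ is an integer with $9e^{-\eta B}\le\eta$.
- $\lambda_\star\le e^{-B}/2$ is small enough for Lemma S.4. In particular, $|\lambda_\star\phi_j^{kl}|\le1/2$.
- $u_\star$ is large enough for Lemma S.3.

The *strength* of a test for $(k,l)$ is the smaller of
$$
\sum_j\theta_{j,k}\big\{\phi_j^{kl}-2\lambda_\star(\phi_j^{kl})^2\big\}
$$
and the same expression with $k$ and $l$ exchanged. For a given pair, a point $\theta$ is *strong* if $N(\sqrt{\theta_k}-\sqrt{\theta_l})^2>L^3$, and *weak* otherwise.

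## S.2 Technical Lemmas

**Lemma S.1 (Divergences).** *(a) $D_t$ is concave in $t$, does not increase under Markov kernels, and satisfies $0\le D_t\le H^2=2D_{1/2}$.*

*(b) For fixed $\eta,\delta>0$ there is a constant $C$ such that, for $t\in[\eta,1-\eta]$,*
$$
\int\mu^t\nu^{1-t}\log^2(\mu/\nu)\le CH^2(\mu,\nu),
$$
$$
|D_t(\mu,\nu)-D_t(\mu',\nu')|\le\delta H^2(\mu,\nu)+C\{H^2(\mu,\mu')+H^2(\nu,\nu')\}.
$$

**Lemma S.2 (One subject).** *Let Assumptions 1–3 hold. Let $s_i=k\ne l$, write $\mu_c=\mu_c^W$, and suppose that $H^2(\mu_k,\mu_l)=O(L)$. For $c\in\{k,l\}$ and $r\in\mathbb N$, put*
$$
\nu_{c,r}(x)=J\int P_{W-\omega_ie_k,\theta}(x)\,\mathrm{Poi}(r;\omega_i\theta_c)\,dG.
$$
*For fixed $\eta>0$, the following hold uniformly in $s$, $i$ and $t\in[\eta,1-\eta]$.*

*(a) $\sum_{r\ne1}H^2(\nu_{k,r},\nu_{l,r})=o(1)$.*

*(b) $D_t(\nu_{k,1},\nu_{l,1})=\omega_iD_t(\mu_k,\mu_l)+o\big(1+H^2(\mu_k,\mu_l)\big)$.*

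*(c) Let $q=\nu_{k,1}^t\nu_{l,1}^{1-t}$, $m(y)=J\int P_{W,\theta}(y)\,dG$ and $m'(y)=m(y)+(q-\nu_{k,1})(y-e_k)$, where the last term is zero if $y_k=0$. Then $H^2(m,m')=o(1)$.*

**Lemma S.3 (Selection).** *Let Assumptions 1–3 hold with $\bar d\to\infty$, and let $\gamma\to\infty$. Suppose that in each round the dictionary depends only on the main and auxiliary rows and yields at most $e^{CN}$ rules. Suppose also that whp it contains a test of strength at least $\gamma$ for every pair. If $u_\star$ is a large enough constant, then $Nh(\hat s,s)\le\sum_i\exp\{-(1-4\eta)\omega_i\gamma\}$ whp.*

**Lemma S.4 (Tests from tags).** *Attach a tag $\xi_j$ to each item so that the pairs $(\theta_j,\xi_j)$ are i.i.d., and let $m_c(\cdot)=J\,\mathbb E[\theta_{j,c}\mathbb 1\{\xi_j\in\cdot\}]$. Suppose that $\gamma=\sup_tD_t(m_k,m_l)\to\infty$. Let $\tilde m_k,\tilde m_l$ be nonrandom measures with $\|\tilde m_c-m_c\|_1\le1$. For some $t\in\mathcal T$, whp every $g\in[-B,B]^J$ with*
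$$
\max_j\big|g_j-[\log(\tilde m_k/\tilde m_l)(\xi_j)]_B\big|\le1/J
$$
*gives a test of strength at least $(1-5\eta)\gamma$.*

**Lemma S.5 (A small net).** *Suppose that $a(K-1)<2$. Consider all pairs $(\mu_k^v,\mu_l^v)$ with $v\in[1,C_0N]^K$ and with $G$ a subprobability measure on the weak points of $[0,\rho]^K$. This set has an $\ell_1$-net $\mathcal N_{kl}$ of radius one and size $e^{o(N)}$.*

**Lemma S.6 (Bins).** *There is a partition of $\mathbb N$ into intervals, depending only on $N$, with these properties. The integers below $L^{10}$ are singletons, and each set $\{x:r\le\sqrt x\le r+1\}$ meets $O(L^5)$ intervals. Call a product of $K$ intervals a bin, and let $\bar\mu_c^v$ be $\mu_c^v$ summed over bins. For every $v$ and every $G$ satisfying Assumption 3,*
$$
H^2(\bar\mu_k^v,\bar\mu_l^v)+1\gtrsim L^{-3K}H^2(\mu_k^v,\mu_l^v).
$$

## S.3 Proofs of the Lower Bounds

### S.3.1 Proof of Theorem 2

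Choose $\iota\in\{1,2\}$ so that the term containing $J_\iota$ attains $\Psi$, and put $d=K-\iota$. Since $\Psi>1$, we have $d\ge3$. Let $n$ be the largest even integer not exceeding $J_\iota^{1/d}/L^2$. Put
$$
\mathcal S=\{\rho(1+m/n)/4:m\in[n]\},\qquad J_0=n^d\asymp J_\iota/L^{2d}.
$$
For large $C$, we have $N\le J_0\le J/L^2$ and $n\le N^{a/2}/L^2$.

An *address* is a point $z=(z_{\iota+1},\dots,z_K)\in\mathcal S^d$. Match the addresses into pairs that differ only in $z_K$. Each pair $p$ has a level $u_p$, a contrast $\tau_p$ and a sign $\sigma_p$. An item at address $z\in p$ has
$$
\theta=\big(u_p(1\pm\sigma_p\tau_p),\ u_p(1\mp\sigma_p\tau_p),\ z_3,\dots,z_K\big),
$$
with the upper signs at the first address of the pair and the lower signs at the second. We put a prior on $G$ under which the $\sigma_p$ are independent uniform signs.

**Construction 1 ($\iota=1$).** Let $u_p=z_2$ and $\tau_p=\tau$, where $J\rho\tau^2=(J_0/N)^{1/2}/L$. Then $\tau\to0$. Let $G$ choose a uniform address. All $K$ means equal the average $\bar z$ of $\mathcal S$.

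**Construction 2 ($\iota=2$).** Put $u=J_0/(NJ)$ and $\zeta=(N/J_0)^{1/4}/L$. Under the prior, each pair is independently, with equal probabilities,

- a *mask*, with $(u_p,\tau_p)=(u,0)$, or
- a *signal*, with $(u_p,\tau_p)=(\zeta u,1)$.

With probability $1/2$, $G$ chooses a uniform address. Otherwise it returns the filler item $(c,c,0,\dots,0)$, where $c$ is $\bar z$ minus the average of the $u_p$. All $K$ means equal $\bar z/2$. Whp at least a quarter of the pairs are signals, and we keep only such $G$ in $\mathcal G$.

**Step 1: the benchmark is large.** By monotonicity, it suffices to take $w_k=N/(2K)$. On the scale $\sqrt{N\theta}$, neighbouring points of $\mathcal S$ are at distance $\gtrsim N^{a/2}/n\ge L^2$. By (S.1), the class totals $X$ of an item determine its address, or that it is filler, with negligible error probability. In Construction 1, $z_2$ is read from $X_1+X_2$.

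Given $G$, the address determines $\theta$. Data processing and the triangle inequality therefore give
$$
H(\mu_k^w,\mu_l^w)\ge\{J\,\mathbb E_G(\sqrt{\theta_k}-\sqrt{\theta_l})^2\}^{1/2}-o(1).
$$
For $\{k,l\}=\{1,2\}$, the quantity in braces has order $J\rho\tau^2=(J_0/N)^{1/2}/L$ in Construction 1. It has order $J\zeta u=(J_0/N)^{3/4}/L$ in Construction 2. For every other pair of classes, it has order $J\rho\ge J_0/N$. This proves (a).

**Step 2: a more informative experiment.** Reveal $\mathcal U=\mathcal C_1\cup\mathcal C_2$ and all labels outside it. We may assume that $|\mathcal U|=(2/K+o(1))N$. Encode the labels in $\mathcal U$ by independent uniform signs $y_i$.

Let $m=\lceil2J/J_0\rceil$. Suppose that, for each pair $p$ and each $i\in\mathcal U$, we observe two independent Poisson counts with means
$$
mu_p(1+\sigma_p\tau_py_i)\quad\text{and}\quad mu_p(1-\sigma_p\tau_py_i).\tag{S.4}
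$$
These counts allow us to simulate $R$. Draw the addresses of the $J$ items, including which items are filler. Since $J/J_0\ge L^2$, whp no address receives more than $m$ items. Split each count in (S.4) uniformly among $m$ virtual items, and keep as many as are needed. The rows outside $\mathcal U$ have a known law given the addresses.

For the filler, replace $c$ by its prior mean. The expected squared Hellinger distance incurred is of order at most
$$
NJ\,\mathrm{Var}(c)/\rho\lesssim J_0/(NJ\rho)\le N^{-a}.
$$
The simulation thus has total variation error $o(1)$, and it suffices to treat (S.4).

**Step 3: second moments.** Let $\mathbb P_y$ be the law of (S.4), averaged over the prior on $G$. Let $\mathbb P_0$ be the same law with all contrasts set to zero. Both are products over the pairs $p$. We claim that
$$
\mathbb E_0\Big[\frac{d\mathbb P_y}{d\mathbb P_0}\frac{d\mathbb P_{y'}}{d\mathbb P_0}\Big]\le\exp\Big(\frac{C'\langle y,y'\rangle^2}{NL^2}\Big).\tag{S.5}
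$$

In Construction 1, pair $p$ contributes the factor
$$
\cosh(2mu_p\tau^2\langle y,y'\rangle)\le\exp(2m^2\rho^2\tau^4\langle y,y'\rangle^2).
$$
Since $J_0m^2\rho^2\tau^4\lesssim1/(NL^2)$, the claim follows.

In Construction 2, put $\lambda=2|\mathcal U|mu\asymp1$. For every $y$, the total count of a pair is Poisson with mean $\lambda$ for a mask, and with mean $\zeta\lambda$ for a signal. Given the total, the unit counts fall independently on $\mathcal U\times\{\pm1\}$. They are uniform under $\mathbb P_0$ and for a mask. For a signal, their density relative to the uniform law is $1+e\sigma_py_i$ at $(i,e)$.

With $r=\langle y,y'\rangle/|\mathcal U|$, the factor contributed by one pair is therefore
$$
1+\sum_{x\ge0}\frac{\frac14\mathrm{Poi}(x;\zeta\lambda)^2}{\frac12\mathrm{Poi}(x;\lambda)+\frac12\mathrm{Poi}(x;\zeta\lambda)}\Big\{\frac{(1+r)^x+(1-r)^x}2-1\Big\}.
$$
The expression in braces vanishes for $x\le1$ and lies in $[0,2^xr^2]$ otherwise. So the factor is at most
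$$
1+r^2e^\lambda\sum_{x\ge2}\frac{(2\zeta^2\lambda)^x}{x!}=1+O(\zeta^4r^2).
$$
Since $J_0\zeta^4=N/L^4$, the claim follows again.

**Step 4: the labels cannot be estimated.** Fix $i\ne i'$ and the values of $y_i,y_{i'}$, and average $\mathbb P_y$ over the other signs. For two independent such vectors, $\langle y,y'\rangle$ is $2$ plus a sum of at most $N$ independent signs. By (S.5) and Hoeffding's inequality, the averaged law has $\chi^2$-divergence $o(1)$ from $\mathbb P_0$.

Hence any estimated signs satisfy $\mathbb E[\hat y_i\hat y_{i'}y_iy_{i'}]=o(1)$, uniformly in $i\ne i'$. It follows that $\mathbb E\langle\hat y,y\rangle^2=o(N^2)$. For each $k\in[K]$, apply this to the vector with $\hat y_i=1$ exactly when $\hat s_i=k$. Whichever estimated label is matched to class 1, there are at least $|\mathcal U|/2-o_P(N)$ errors.

This holds on average over the prior, which gives $\mathcal G$ probability $1-o(1)$. Part (b) follows. $\square$

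### S.3.2 Proof of Theorem 1(b)

In this proof, $\eta$ is a constant with $0<\eta<\min(\epsilon/4,\epsilon c_0/2)$. Since $m_N\ge1$, we have $\gamma=O(L)$.

Give the estimator a Poisson number of items with mean $J+J^{2/3}$. Whp this number is at least $J$, so it suffices to treat this experiment. The profiles are multiplied by $1+o(1)$, and we use Lemma S.2 with $J+J^{2/3}$ in place of $J$.

Put $u_i=\exp\{-(1+\epsilon/2)\omega_i\gamma\}$ and $U=\sum_iu_i$. Then $U\ge m_Ne^{\epsilon c_0\gamma/2}\to\infty$. By Chebyshev's inequality, whp every class satisfies
$$
|\mathcal C_k|\ge\pi_kN/2,\qquad W_k\le(1+\epsilon)w_k,\qquad\sum_{i\in\mathcal C_k}u_i\ge\pi_kU/2.
$$
Fix such an $s$. Some pair $k,l$ has $\sup_tD_t(\mu_k^W,\mu_l^W)\le(1+o(1))\gamma$. Order this pair so that $D_{1-\eta}(\mu_k^W,\mu_l^W)\ge D_\eta(\mu_k^W,\mu_l^W)$.

For $i\in\mathcal C_k$, let $\mathcal A_i$ be the event that changing $s_i$ to $l$ multiplies the likelihood, with $\Theta$ integrated out, by at least $e^{-\eta\gamma}$. Let $F=\sum_{i\in\mathcal C_k}\mathbb 1_{\mathcal A_i}$. Let $\mathcal X$ be the histogram of the items' class totals.

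**Step 1: a change of measure that preserves $\mathcal X$.** Fix $i\in\mathcal C_k$. Count the items that have totals $x$ without subject $i$ and have $R_{i,j}=r$. These counts are independent Poisson variables with means $\nu_{k,r}(x)$. After the label change, their means are $\nu_{l,r}(x)$. The conditional law of the data given these counts is the same under both labellings.

The likelihood ratio therefore factors as $\Lambda_1\Lambda_2$, the Poisson likelihood ratios of the cells with $r=1$ and with $r\ne1$. Lemma S.2(a) gives $\mathbb E\sqrt{\Lambda_2}\to1$. Since $\mathbb E\Lambda_2\le1$, we have $\Lambda_2\to1$ in probability.

Let $D(t)=D_t(\nu_{k,1},\nu_{l,1})$, and let $t$ maximize $D$ on $[\eta,1-\eta]$. By Lemma S.2(b), $D(t)\le\omega_i\gamma+o(\gamma)$ and $D(1-\eta)\ge D(\eta)-o(\gamma)$. Since $D$ is concave and nonnegative, there are three cases.

- If $t$ is interior, then $D'(t)=0$.
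- If $t=1-\eta$, then $0\le D'(t)\le D(t)/t$.
- If $t=\eta$, then $0\ge D'(t)\ge\{D(1-\eta)-D(\eta)\}/(1-2\eta)\ge-o(\gamma)$.

In every case, $D'(t)\ge-o(\gamma)$ and $D(t)+(1-t)D'(t)\le D(t)/(1-\eta)$.

Let $\mathbb Q$ change the means of the cells with $r=1$ to $q=\nu_{k,1}^t\nu_{l,1}^{1-t}$, leaving the other cells unchanged. Under $\mathbb Q$, $\log\Lambda_1$ has mean $D'(t)$. Its variance is $O(\gamma)$ by Lemma S.1(b). Moreover,
$$
\log(d\mathbb Q/d\mathbb P)=D(t)+(1-t)\log\Lambda_1.
$$
So with $\mathbb Q$-probability $1-o(1)$, the event $\mathcal A_i$ holds and $d\mathbb Q/d\mathbb P\le e^{(1+2\eta)\omega_i\gamma}$.

Under $\mathbb P$ and $\mathbb Q$, the entries of $\mathcal X$ are independent Poisson variables with the means $m$ and $m'$ of Lemma S.2(c). The two laws of $\mathcal X$ are thus within $o(1)$ in total variation. For every event $\mathcal E$ determined by $\mathcal X$, we obtain, uniformly in $i$,
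$$
\mathbb P(\mathcal A_i\cap\mathcal E)\ge e^{-(1+2\eta)\omega_i\gamma}\{\mathbb P(\mathcal E)-o(1)\}.
$$
Take $\mathcal E=\{\mathbb E[F\mid\mathcal X]<U\}$ and sum over $i\in\mathcal C_k$. The left side sums to at most $U$, while $\sum_{i\in\mathcal C_k}e^{-(1+2\eta)\omega_i\gamma}\gg U$. Hence $\mathbb P(\mathcal E)\to0$.

**Step 2: concentration given the totals.** Condition on the class totals of all items. By symmetry in the items, the conditional law of $F$ depends only on $\mathcal X$. Each unit count of class $k$ now goes independently to subject $i$ with probability $p_i=\omega_i/W_k\asymp1/N$. The event $\mathcal A_i$ depends only on the units that go to $i$.

Expand $\mathbb 1_{\mathcal A_i}$ in the orthonormal functions
$$
\prod_{e\in S}\frac{\mathbb 1\{e\text{ goes to }i\}-p_i}{\sqrt{p_i(1-p_i)}},
$$
indexed by sets $S$ of units. For $i\ne i'$, the functions indexed by different sets are orthogonal. Those indexed by the same nonempty set have correlation $O(1/N)$, uniformly in the set. This is the tensorization of maximal correlation (Witsenhausen, 1975).

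The indicators of $\mathcal A_i$ and $\mathcal A_{i'}$ therefore have conditional correlation $O(1/N)$. By Cauchy–Schwarz, $\mathrm{Var}(F\mid\mathcal X)\lesssim\mathbb E[F\mid\mathcal X]$. With Step 1, this gives $F\ge U/2$ whp.

**Step 3: counting.** Fix the data and the estimate $\hat s$, and let $\Pi$ be the posterior law of $s$. Let $\mathcal L$ be the set of labellings $s$ as above with $F\ge U/2$ and $Nh(\hat s,s)<m_N$.

For $s\in\mathcal L$, at least $U/4$ of the subjects counted by $F$ are labelled correctly by the best permutation of $\hat s$. Changing the label of one of them gives an $s'$ with $\Pi(s')\gtrsim e^{-\eta\gamma}\Pi(s)$.

Each $s'$ arises at most $K!(m_N+1)$ times. Indeed, $s$ is recovered from $s'$ by choosing the permutation and correcting one of at most $m_N+1$ disagreements. Therefore
$$
\Pi(\mathcal L)\lesssim e^{\eta\gamma}m_N/U\le e^{(\eta-\epsilon c_0/2)\gamma}\to0.
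$$
Together with Step 2, this proves the claim. $\square$

## S.4 Proofs of the Upper Bounds

There are at most $K^N$ labellings and $J^{O(N/L)}=e^{O(N)}$ ways to overwrite coordinates. So there are $e^{O(N)}$ rules. Also $\bar d\ge\Gamma_-\to\infty$. By Lemma S.3, it remains to exhibit one sufficiently strong test for each pair in each round.

Condition on the blocks. Whp every class has depth $\asymp N$ in every block, and the depth $v$ of each main sample satisfies $v\ge(1-\epsilon)W$. Fix a round and a pair $k<l$. From now on, consider only the tests built from the true labelling.

### S.4.1 Proof of Theorem 1(a)

Run Algorithm 1 with $\mathcal N_{kl}$ consisting of the profiles of $G$ at all depths in $(J^{-1}\mathbb Z\cap[0,C_0N])^K$. This set has polynomial size. By (S.3), it contains a pair within distance one of $(\mu_k^v,\mu_l^v)$. Lemma S.4 with $\xi_j=X_j$ gives a test of strength at least $(1-5\eta)\Gamma_-$. Lemma S.3 then gives (1). $\square$

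### S.4.2 Proof of Theorem 3

**Many strong items.** Let $n_s$ be the expected number of strong items, and suppose that $n_s>N/L$. Mark each strong item independently with probability $N/(Ln_s)$. Tag a marked item by $\theta_j$, and tag all other items by one common symbol. Then
$$
H^2(m_k,m_l)\ge(N/L)(L^3/N)=L^2.
$$
Whp at most $2N/L$ items are marked. By Lemma S.4, the dictionary contains a profile test of strength at least $L^2/4$.

In the rest of the proof, we assume that $n_s\le N/L$. Then whp there are at most $2N/L$ strong items.

**Part (b).** Tag each strong item by $\theta_j$ and each weak item by $X_j$. A Markov kernel maps $(m_k,m_l)$ to $(\mu_k^v,\mu_l^v)$, so $\sup_tD_t(m_k,m_l)\ge\Gamma_-$. Define $(\tilde m_k,\tilde m_l)$ by replacing the part carried by weak items with the nearest element of $\mathcal N_{kl}$. Lemma S.4 gives a profile test of strength at least $(1-5\eta)\Gamma_-$, in which the strong items are the overwritten coordinates.

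Apply Lemma S.3 with $\gamma=\min\{(1-5\eta)\Gamma_-,L^2/4\}$. If the first term is the minimum, we obtain (1). Otherwise the bound on $Nh$ is less than one, so $h=0$.

**Part (a).** We show that some histogram test has strength at least $L^2$. Lemma S.3 with $\gamma=L^2/4$ then completes the proof.

*Step 1: the bins retain the signal.* Put
$$
p_b=\sum_{j:b(j)=b}\theta_{j,k},\qquad q_b=c\sum_{j:b(j)=b}\theta_{j,l},\qquad\delta_b=p_b-q_b,\qquad\sigma_b=p_b+q_b,
$$
where $c$ is chosen so that $\sum_b\delta_b=0$. Both column sums have mean $\bar d$ and variance at most $\rho\bar d$, so $c=1+o_P(1)$.

Apply Lemma S.6, and then Lemma S.4 with $\xi_j=b(j)$ and $\tilde m_c=m_c$. Whp some test that is constant on bins has strength $\gtrsim L^{-3K}\Gamma_-$. This test need not be in the dictionary. We use it only to bound $H^2(p,q)$. By the weighted AM–GM inequality,
$$
H^2(p,q)\ge D_t(p,q)\ge t\sum_bp_b\phi_b^{kl}+(1-t)\sum_bq_b\phi_b^{lk}\gtrsim\Psi L^{C-3K}.\tag{S.6}
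$$

*Step 2: few bins are occupied.* By (S.1), whp $|\sqrt{X_{j,m}}-\sqrt{v_m\theta_{j,m}}|\le L$ for all $j$ and $m$. In particular, $\sqrt{X_{j,m}}\lesssim N^{a/2}$. For a weak item, $\sqrt{X_{j,k}}$ determines $\sqrt{X_{j,l}}$ up to $O(L^{3/2})$.

Each strong item adds at most one bin, and at most $J$ bins are occupied in total. Hence $O(N+J_1L^{5K+2})$ bins are occupied, and $O(J_2L^{5K+2})$ low bins are occupied. Every occupied bin that is not low has $N\sigma_b\ge L^2$.

*Step 3: choosing the version of (2).* Let $\mathcal J$ be either the set of all occupied bins or the set of occupied low bins. Put
$$
J_0=|\mathcal J|,\qquad T=\sum_{b\in\mathcal J}\frac{N\delta_b^2}{N\sigma_b+L^2}.
$$
If the bins with $N\sigma_b\ge L^2$ carry at least half of $H^2(p,q)$, take all occupied bins. Then $T\ge H^2(p,q)/4$.

Otherwise take the low bins. They include every occupied bin with $N\sigma_b<L^2$. Since $|\delta_b|\ge(\sqrt{p_b}-\sqrt{q_b})^2$, Cauchy–Schwarz gives
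$$
T\ge\frac{N\,H^4(p,q)}{8L^2J_0}.
$$
Use $\Psi\ge(1\vee J_1/N)^{1/2}$ in the first case, and $\Psi^2\ge(1\vee J_2/N)^{3/2}$ in the second. For large $C$, (S.6) and Step 2 give in both cases
$$
T\ge L^4\sqrt{1+J_0/N}.\tag{S.7}
$$

*Step 4: the test is strong.* Condition on $\Theta$ and the main sample. Let $n\asymp N$ be the depth of class $k$ in the first auxiliary block. Choose $\alpha_0\asymp1$ so that $\mathbb E(Y_b-\alpha_0Y'_b)=n\delta_b$.

By (S.1), whp $Y''_b+L^2\asymp N\sigma_b+L^2$ and $Y_b+Y'_b\lesssim N\sigma_b+L^2$ for all $b$. In particular, $\max_b|f_b|\lesssim1$. Condition also on a $Y''$ with the first of these properties. Then
$$
\mathbb E\sum_b\delta_bf_b\asymp T,\qquad\mathrm{Var}\sum_b\delta_bf_b\lesssim T/N,
$$
$$
\mathbb E\sum_b\sigma_bf_b^2\lesssim\sum_{b\in\mathcal J}\frac{\sigma_b(N\sigma_b+N^2\delta_b^2)}{(N\sigma_b+L^2)^2}\le\frac{J_0}N+T.
$$
So whp $\sum_b\delta_bf_b\ge c_1T$ for a constant $c_1>0$, and $\sum_b\sigma_bf_b^2\le V:=L(T+J_0/N)$.

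Let $\bar f$ be the $\sigma$-weighted mean of $f$ over all occupied bins. Put $g=\alpha_1(f-\bar f)$ with $\alpha_1=c_1T/(8V)$. Then $\max_b|g_b|=o(1)$ and
$$
\sum_bp_bg_b=-\sum_bq_bg_b\ge\alpha_1c_1T/2,\qquad\sum_b\sigma_bg_b^2\le\alpha_1^2V.
$$
For $|g|\le1$ and $\phi=1-e^{-g/2}$, we have $\phi-2\lambda_\star\phi^2\ge g/2-g^2$. The strength is therefore at least
$$
\tfrac12\big(\alpha_1c_1T/4-\alpha_1^2V\big)\asymp T^2/V\gtrsim L^3,
$$
by (S.7). Rounding $\alpha_0$, $\alpha_1$ and $\alpha_2=\alpha_1\bar f$ to the grid changes each $g_j$ by $O(J^{-2})$, and the strength by $o(1)$. $\square$

## S.5 Proof of Corollary 1

By Theorems 1(b) and 3(b), and monotonicity in the depth, it suffices to minimize $\Gamma$ when all depths equal some $w\asymp N$. Equating the minimum to $\log N$ at $w=N/K$ then gives the thresholds. In the extremal examples below, the closest two classes are exchangeable, so the supremum over $t$ is attained at $1/2$.

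**Part (a).** Write $S=\Delta^2/\theta_{\max}$. Near the threshold, $wS/J\to0$. For $f=x_k-x_l$ and $\Delta_{kl}^2=J\,\mathbb E(\theta_k-\theta_l)^2$,
$$
\int f(\mu_k-\mu_l)=w\Delta_{kl}^2,\qquad\int f^2(\mu_k+\mu_l)\le4Jw\theta_{\max}^2+2\theta_{\max}w^2\Delta_{kl}^2.
$$
By (S.2), every $G$ satisfies $\Gamma\ge wS^2/(16J+8wS)$.

For the converse, let the coordinates of $\theta$ be independent and uniform on $\bar\theta(1\pm\tau)$, with $\bar\theta=\rho/2$. Near the threshold, $\tau\to0$ and $S\sim2J\bar\theta\tau^2$. Here $\Gamma=J\,\mathrm{Var}\sqrt{\hat\theta(X_1)}$, where
$$
\hat\theta(x)=\mathbb E[\theta_1\mid X_1=x]=\bar\theta\{1+\tau\tanh(x\,\mathrm{artanh}\,\tau-w\bar\theta\tau)\}.
$$
The function $\sqrt{\hat\theta}$ has Lipschitz constant at most $(1+o(1))\sqrt{\bar\theta}\,\tau^2/2$. Also $\mathrm{Var}X_1=w\bar\theta(1+w\bar\theta\tau^2)\sim w\bar\theta$. Hence $\Gamma\le(1+o(1))wS^2/(16J)$, which matches the lower bound.

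**Part (b).** Write $(p,q)=(w\theta_k,w\theta_l)$, $\sigma=p+q$ and $\mathcal H=(w/J)H^2(\mu_k,\mu_l)$. Suppose that $\mathbb E(\sqrt p-\sqrt q)^2\ge\zeta$, where $\zeta\to0$. We show that the minimum of $\mathcal H$ is asymptotic to $27e^2\zeta^4/32$. With $\zeta=wI/J$, the minimum of $\Gamma$ is then asymptotic to $27e^2w^3I^4/(64J^3)$, as required.

For the lower bound, we may assume that $\mathcal H=O(\zeta^4)$. First take $f=(x_k-x_l)/(x_k+x_l)$, with $0/0=0$, and put $T=\mathbb E[(p-q)^2(1-e^{-\sigma})/\sigma]$. Condition on $n=x_k+x_l$ and use $\mathbb E[n^{-1};n\ge1\mid\theta]\le2/\sigma$. This gives
$$
\mathbb E[(p-q)f]=T,\qquad\mathbb E[\sigma f^2]\le2+T.
$$
By (S.2), $T=O(\zeta^2)$. So the event $\sigma>\sqrt\zeta$ contributes at most $T/(1-e^{-\sqrt\zeta})=o(\zeta)$ to $\mathbb E(\sqrt p-\sqrt q)^2$.

Let $r=\mathbb P(\sigma\le\sqrt\zeta)$. Since $|p-q|\ge(\sqrt p-\sqrt q)^2$, Cauchy–Schwarz gives
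$$
\mathbb E[(p-q)^2e^{-\sigma}]\ge(1-o(1))\zeta^2/r.
$$
Also $\mathbb E[\sigma^2e^{-\sigma}]\le4e^{-2}(1-r)+\zeta$. Now apply (S.2) with $f=(x_k-x_l)\mathbb 1\{x_k+x_l=1\}$, and use $r^2(1-r)\le4/27$:
$$
\mathcal H\ge\frac{\{\mathbb E[(p-q)^2e^{-\sigma}]\}^2}{2\,\mathbb E[\sigma^2e^{-\sigma}]}\ge\frac{(1-o(1))\zeta^4}{8e^{-2}r^2(1-r)+2\zeta}\ge(1-o(1))\frac{27e^2}{32}\zeta^4.
$$

For the converse, put $u=3\zeta/2$ and let $(p,q)$ be uniform on $\{(1,1),(u,0),(0,u)\}$. Let the other coordinates of $\theta$ be independent and uniform on $\{0,2\mathbb E\theta_k\}$. They do not affect $\mathcal H$, and every other pair of classes has Hellinger separation $\asymp J/w\gg I$.

The two profiles differ only when $(x_k,x_l)$ is $(n,0)$ or $(0,n)$ with $n\ge1$. There, after multiplication by $w/J$, the smaller profile is $e^{-2}/(3\,n!)$ and the difference is at most $u^{n+1}/(3\,n!)$. Hence
$$
\mathcal H\le2\sum_{n\ge1}\frac{e^2u^{2n+2}}{12\,n!}\sim\frac{27e^2}{32}\zeta^4.\qquad\square
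$$

## S.6 Auxiliary Proofs of Lemmas

### Proof of Lemma S.1

The integrand $tp+(1-t)q-p^tq^{1-t}$ is nonnegative and concave in $t$. It is convex and homogeneous in $(p,q)$, which gives data processing. Concavity gives $D_t+D_{1-t}\le2D_{1/2}=H^2$. This proves (a).

Divide this integrand, or $p^tq^{1-t}\log^2(p/q)$, by $(\sqrt p-\sqrt q)^2$. In both cases the quotient extends to a continuous function of $(t,\sqrt p/(\sqrt p+\sqrt q))$ on $[\eta,1-\eta]\times[0,1]$. Boundedness gives the first inequality in (b).

For the second, let $e=|\sqrt p-\sqrt{p'}|+|\sqrt q-\sqrt{q'}|$. If $e\le\delta'|\sqrt p-\sqrt q|$ for a small enough $\delta'$, uniform continuity bounds the change in the integrand by $\delta(\sqrt p-\sqrt q)^2$. Otherwise both integrands are at most $(1+1/\delta')^2e^2$. $\square$

### Proof of Lemma S.2

Write $\omega=\omega_i$, $\delta=\theta_k-\theta_l$, $\sigma=\theta_k+\theta_l$ and $\langle\psi\rangle_x=J\int\psi(\theta)P_{W,\theta}(x)\,dG$. With $c(x)=(1-\omega/W_k)^{x_k}$,
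$$
\nu_{k,r}(x)=c(x)\frac{\omega^r}{r!}\langle\theta_k^r\rangle_x,\qquad\nu_{l,r}(x)=c(x)\frac{\omega^r}{r!}\langle\theta_l^re^{\omega\delta}\rangle_x.
$$
Call $y$ *regular* if $y_m\le4\rho W_m$ for all $m$. For a multi-index $\alpha$ of degree $n$,
$$
\theta^\alpha P_{W,\theta}(x)=\frac{(x+\alpha)!}{x!\,W^\alpha}P_{W,\theta}(x+\alpha).
$$
The prefactor is at most $(4\rho)^n$ when $x+\alpha$ is regular. For $X\sim P_{W,\theta}$, Markov's inequality applied to $2^{X_m}$ shows that $X+\alpha$ is irregular with probability at most $K2^ne^{-c_1N^a}$, for a constant $c_1>0$. Splitting into these two cases gives
$$
\sum_x\frac{\langle\delta\theta^\alpha\rangle_x^2}{\langle\sigma\theta^\alpha\rangle_x}\le(4\rho)^n\,2H^2(\mu_k,\mu_l)+2KJ\rho(2\rho)^ne^{-c_1N^a}\lesssim(4\rho)^nL.
$$
Define the seminorm $\|f\|_\psi^2=\sum_x\langle f\rangle_x^2/\langle\psi\rangle_x$. We have shown that
$$
\|\delta\theta^\alpha\|_\psi^2\lesssim M_0(4\rho)^nL\quad\text{whenever }\sigma\theta^\alpha\le M_0\psi\text{ on }[0,\rho]^K.\tag{S.8}
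$$

(a) The polynomial $\theta_k^r-\theta_l^r$ is $\delta$ times a sum of $r$ monomials of degree $r-1$ in $(\theta_k,\theta_l)$. By (S.8),
$$
\|\theta_k^r-\theta_l^r\|_{\sigma^r}^2\lesssim r^2(4\rho)^{r-1}L.
$$
Next, $\theta_l^r(e^{\omega\delta}-1)=\delta\theta_l^r\sum_{j\ge0}\omega^{j+1}\delta^j/(j+1)!$. The $j$-th term has $2^j$ monomials of degree $r+j$. Apply (S.8) to each with $M_0=(4\rho)^{j+1}$ and sum by the triangle inequality. This gives
$$
\|\theta_l^r(e^{\omega\delta}-1)\|_{\sigma^r}^2\lesssim(4\rho)^{r+1}L.
$$
Since $\theta_k^r+\theta_l^re^{\omega\delta}\gtrsim2^{-r}\sigma^r$, we obtain
$$
H^2(\nu_{k,r},\nu_{l,r})\lesssim\frac{(2\omega)^r}{r!}\{r^2(4\rho)^{r-1}+(4\rho)^{r+1}\}L.
$$
The sum over $r\ne1$ is $O(\rho L)=o(1)$.

(b) For $r=1$, every monomial in the series above contains $\theta_l$. So the same bound holds with $\psi=\theta_l$, and $H^2(\nu_{l,1},\omega c\mu_l)\lesssim\rho^2L$. Also $\nu_{k,1}=\omega c\mu_k$.

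We have $c(x)=1-O(\rho)$ for regular $x$, and the irregular $x$ carry negligible mass. Thus $D_t(\omega c\mu_k,\omega c\mu_l)=\omega D_t(\mu_k,\mu_l)+o(1)$. Lemma S.1(b) gives the claim.

(c) At $y=x+e_k$, abbreviate $\nu_c=\nu_{c,1}(x)$. The summand of $H^2(m,m')$ is at most $\min\{|q-\nu_k|,(q-\nu_k)^2/m(y)\}$. The irregular $y$ contribute a negligible amount. For regular $y$,
$$
\nu_k\le\omega y_km(y)/W_k\le4\omega\rho\,m(y).
$$
If $\nu_l\le\rho^{-1/2}\nu_k$, the summand is at most $(\nu_l-\nu_k)^2/m(y)\lesssim\rho^{1/2}(\sqrt{\nu_k}-\sqrt{\nu_l})^2$. Otherwise it is at most $q\le\rho^{\eta/2}\nu_l\lesssim\rho^{\eta/2}(\sqrt{\nu_k}-\sqrt{\nu_l})^2$. By (b), the total is $O(\rho^{\eta/2}L)=o(1)$. $\square$

### Proof of Lemma S.3

Fix a round. Whp each block has at least $\beta N/(2M)$ subjects from each class. The row sum $d_i$ has mean $\omega_i\bar d$ and variance $O(\bar d)$. So all but $o_P(N)$ subjects have $|d_i/(\omega_i\bar d)-1|\le\eta$. Call these subjects *typical*.

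Condition on $\Theta$ and the dictionary. For a validation subject, the Poisson moment generating function gives
$$
\mathbb Ee^{\lambda_\star Z_i^{kl}}=\exp\Big(\lambda_\star\omega_i\sum_j\theta_{j,s_i}\phi_j^{kl}\Big),\qquad\mathbb Ee^{-\lambda_\star Z_i^{kl}}=\exp\Big(-\lambda_\star\omega_i\sum_j\frac{\theta_{j,s_i}\phi_j^{kl}}{1+\lambda_\star\phi_j^{kl}}\Big).
$$

*Some certificate is large.* Take a rule whose tests all have strength at least $\gamma$. Note that $\phi/(1+\lambda_\star\phi)\ge\phi-2\lambda_\star\phi^2$. By the second identity, a subject of class $k$ has $\min_{l\ne k}Z_i^{kl}-u_\star\ge(1-\eta)\omega_i\gamma$ with probability $1-o(1)$. So whp the largest certificate is at least $(1-\eta)\gamma/\{(1+\eta)\bar d\}$.

*All certificates are valid.* Say that subject $i$ *violates* a rule if $Z_i^{kl}-u_\star>\omega_i\sum_j\theta_{j,s_i}\phi_j^{kl}$ for some $k\ne l$. These events are independent across subjects. By the first identity, each has probability at most $K^2e^{-\lambda_\star u_\star}$. The probability that some rule has at least $n_1/2$ violators is therefore at most
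$$
e^{CN}2^N(K^2e^{-\lambda_\star u_\star})^{n_1/2},
$$
which tends to zero for a large constant $u_\star$.

Consider the selected rule. For each $k$, one of the $n_1$ subjects with the largest $E_i^k$ is typical and is not a violator. Let $c(k)$ be its true class. Then, for all $l\ne k$,
$$
\sum_j\theta_{j,c(k)}\phi_j^{kl}\ge\frac{(1-\eta)^2}{1+\eta}\gamma\ge(1-3\eta)\gamma.
$$
Jensen's inequality gives $t^{kl}\phi_j^{kl}+t^{lk}\phi_j^{lk}\le0$ for every $j$. Hence $c(k)\ne c(l)$, and $c$ is a permutation.

*The held-out error.* Given $\Theta$, the held-out rows are independent of the selected rule. If $s_i=c(k)$, then
$$
\mathbb P(\langle R_{i,:},g^{kl}\rangle\le0)\le\mathbb Ee^{-(1-t^{kl})\langle R_{i,:},g^{kl}\rangle}=\exp\Big(-\omega_i\sum_j\theta_{j,c(k)}\phi_j^{kl}\Big)\le e^{-(1-3\eta)\omega_i\gamma}.
$$
Thus every round makes $o_P(N)$ errors on $\mathcal B_1$, up to a permutation, and the rounds are aligned correctly whp. Since $e^{\eta c_0\gamma}\to\infty$, Markov's inequality gives the stated bound on the total number of errors. $\square$

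### Proof of Lemma S.4

By concavity and nonnegativity, some $t\in\mathcal T$ has $D_t(m_k,m_l)\ge(1-2\eta)\gamma$. By Lemma S.1, $D_t(\tilde m_k,\tilde m_l)\ge(1-2\eta-o(1))\gamma$ and $H^2(\tilde m_k,\tilde m_l)\le(2+o(1))\gamma$.

Regard $\phi=\phi^{kl}$ as a function of the tag. Both $m_k$ and $m_l$ have mass $\bar d$. Without clipping, we would therefore have
$$
\int\phi\,\tilde m_k=\int(\tilde m_k-\tilde m_k^t\tilde m_l^{1-t})=D_t(\tilde m_k,\tilde m_l)+O(1).
$$
Clipping lowers $\phi$ only where $\tilde m_k>e^B\tilde m_l$, and there by at most $e^{-\eta B}$. That set has $\tilde m_k$-mass at most $4H^2(\tilde m_k,\tilde m_l)\le9\gamma$. So clipping costs at most $\eta\gamma$.

The clipped function satisfies $\phi^2\tilde m_k\le C_B(\sqrt{\tilde m_k}-\sqrt{\tilde m_l})^2$, where $C_B$ depends only on $B$. If $\lambda_\star\le\eta/(6C_B)$, the term $2\lambda_\star\phi^2$ costs at most $\eta\gamma$. Replacing $\tilde m_k$ by $m_k$ costs $O(1)$, because $\phi$ is bounded.

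Hence $\sum_j\theta_{j,k}\{\phi(\xi_j)-2\lambda_\star\phi(\xi_j)^2\}$ has mean at least $(1-4\eta-o(1))\gamma$. Its variance is at most $4\rho\int\phi^2m_k=O(\gamma)$. Changing each $g_j$ by at most $1/J$ changes the sum by $O(1)$. Chebyshev's inequality, and the same argument for class $l$, complete the proof. $\square$

### Proof of Lemma S.5

By (S.3), we may round $v$ to a grid of mesh $1/J$ at a cost of $o(1)$. This grid has polynomially many points. Fix one of them.

Partition the parameter space into unit cubes in the coordinates $\sqrt{N\theta_m}$. Only $O(N^{a(K-1)/2}L^{3/2})$ cubes contain a weak point of $[0,\rho]^K$. Within a cube, let $\lambda=v_m\theta_m$, and let $\lambda_0$ be its value at the upper corner. Then $|\lambda-\lambda_0|\le2\sqrt{C_0\lambda_0}$.

We use the identity
$$
\sum_x\frac{\mathrm{Poi}(x;\lambda)\,\mathrm{Poi}(x;\lambda')}{\mathrm{Poi}(x;\lambda_0)}=\exp\Big\{\frac{(\lambda-\lambda_0)(\lambda'-\lambda_0)}{\lambda_0}\Big\}.
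$$
Differentiate it $n$ times in each of $\lambda$ and $\lambda'$ at $\lambda_0$, and apply Cauchy–Schwarz. This gives $\|\partial_\lambda^n\mathrm{Poi}(\cdot;\lambda_0)\|_1\le(n!/\lambda_0^n)^{1/2}$. The Taylor expansion of degree $L$ therefore has $\ell_1$ error at most $\sum_{n>L}(2\sqrt{C_0})^n/\sqrt{n!}$, which is negligible.

Take products over coordinates and integrate over $G$. Every pair of profiles is then within $o(1)$ of one of polynomially many linear spaces, each of dimension $n_0=N^{a(K-1)/2}L^{O(1)}$. Each pair has norm at most $2J$. By the volume bound, a maximal $1$-separated subset has size at most $J^{O(n_0)}=e^{o(N)}$. This subset is the required net. $\square$

### Proof of Lemma S.6

Use singletons below $L^{10}$. From there on, use consecutive *coarse* intervals $[x^0,x^0+n)$ with $n=L^3\lfloor\sqrt{x^0}/L^5\rfloor$. Cut each into $L^3$ equal intervals. This partition has the stated counting property.

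Let $Q$ be a product of coarse intervals and singletons, with lower corner $x^0$. On $Q$, restrict the integrals defining the profiles to those $\theta$ with $|\sqrt{v_m\theta_m}-\sqrt{x_m^0}|\le L$ for all $m$. By (S.1), doing this for every $Q$ changes the profiles by a negligible amount in $\ell_1$. It therefore suffices to treat the restricted profiles, which we denote by $\mu_k,\mu_l$.

For such $\theta$ and $x\in Q$,
$$
P_{v,\theta}(x)=P_{v,\theta}(x^0)\,r_Q(x)\exp\Big\{\sum_m(x_m-x_m^0)\log\frac{v_m\theta_m}{x_m^0}\Big\},\qquad r_Q(x)=\prod_m\frac{(x_m^0)^{x_m-x_m^0}\,x_m^0!}{x_m!}.
$$
The sum and the product run over the non-singleton coordinates. Their side lengths satisfy $n_m\le\sqrt{x_m^0}/L^2$. Hence $r_Q\in[1/2,1]$, and the exponent is at most $3K/L$ in absolute value.

Put $M_Q=(\mu_k+\mu_l)(x^0)$. Then $\mu_k+\mu_l\asymp M_Q$ on $Q$, and we may ignore boxes with $M_Q=0$. Expanding the exponential to degree $L$ gives
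$$
\mu_k-\mu_l=r_Qf_Q+O(\delta_NM_Q)\quad\text{on }Q,
$$
where $f_Q$ is a polynomial of degree at most $L$ and $\delta_N$ is negligible.

Let $F_Q$ be the maximum of $|f_Q|$ over the real box $\prod_m[x_m^0,x_m^0+n_m]$. The contribution of $Q$ to $H^2(\mu_k,\mu_l)$ is of order at most
$$
|Q|F_Q^2/M_Q+\delta_N^2|Q|M_Q.
$$

A. A. Markov's inequality states that a polynomial of degree $L$ bounded by $F$ on an interval of length $n$ has derivative at most $2L^2F/n$ in absolute value there. So $f_Q$ varies by at most $2KF_Q/L$ over the closed cell of a bin. On a bin whose closed cell contains a maximizer, $f_Q$ therefore has constant sign and $|f_Q|\ge F_Q/2$.

This bin has at least $|Q|/L^{3K}$ points. It contributes at least
$$
c_1L^{-3K}|Q|F_Q^2/M_Q-O(\delta_N^2|Q|M_Q)
$$
to $H^2(\bar\mu_k,\bar\mu_l)$, for a constant $c_1>0$. Summing over $Q$ and using $\sum_Q|Q|M_Q\lesssim J$ completes the proof. $\square$
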